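# THE SAMPLE COMPLEXITY OF MONTE CARLO APPROXIMATION FOR LIPSCHITZ MONOTONE STOCHASTIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic second-order-cone complementarity problems, and stochastic variational inequalities in general, are commonly solved by replacing the expectation with a sample average. The usual analysis, based on uniform convergence, requires order $d/\epsilon^2$ samples to reach residual $\epsilon$ in dimension $d$. We prove that, up to logarithmic factors, $d/\epsilon+1/\epsilon^2$ samples suffice for every sampled solution in a given ball. We assume that the realizations of the map are monotone and uniformly Lipschitz on the concentric ball of twice the radius and have bounded variance at its center. Differentiability, strong monotonicity and constraint qualifications are not needed. This order is optimal for the worst sampled solution, while order $d/\epsilon^2$ is necessary if monotonicity is assumed only on the feasible cone. The main tool is a linearization theorem for nearly affine Lipschitz maps. We apply the result to merit function methods, to problems with error bounds, and to two-stage problems with a strongly monotone second stage.

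**Key words:** *stochastic complementarity problem, second-order cone, monotone map, Monte Carlo approximation, sample complexity*

**Mathematics Subject Classification:** *90C33, 90C15, 52A23*

## 1 Introduction

We study the stochastic second-order-cone complementarity problem (SSOCCP)

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad \mathbb E[F(x,y,z,\xi)]=0, \tag{1.1}$$

where $\mathcal K\subset\Re^n$ is a product of $m$ second-order cones and $z\in\Re^l$. We take $F$ in the mixed form $F(x,y,z,\xi)=f(x,z,\xi)-(y,0)$. With $u:=(x,z)$, $d:=n+l$ and $X:=\mathcal K\times\Re^l$, problem (1.1) becomes the variational inequality

$$0\in f(u)+\mathcal N_X(u),\qquad f(u):=\mathbb E[f(u,\xi)]. \tag{1.2}$$

Our main theorem allows $X$ to be any nonempty closed convex subset of $\Re^d$.

Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the Monte Carlo, or sample-path, method [10] solves

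$$0\in f_N(u)+\mathcal N_X(u),\qquad f_N(u):=\frac1N\sum_{i=1}^N f(u,\xi^i). \tag{1.3}$$

The true and sampled residuals of a point $u\in X$ are

$$r(u):=\operatorname{dist}(0,f(u)+\mathcal N_X(u)),\qquad r_N(u):=\operatorname{dist}(0,f_N(u)+\mathcal N_X(u)).$$

The basic question is how large $N$ must be before every solution of (1.3) in a bounded region has $r(u)\le\epsilon$.

Sun, Yu, Lin and Dong [15] proved convergence of a least-squares version of this method for (1.1), with exponentially small deviation probabilities for the optimal values. Their proof uses the uniform large deviation theorem of Shapiro and Xu [14]. Arguments of this kind control $f_N-f$ on a whole ball, which takes order $d/\epsilon^2$ samples.

More is known for convex minimization. Feldman [9] showed that a minimizer of the sample average may need order $d/\epsilon$ samples to be $\epsilon$-optimal. Carmon, Livni and Yehudayoff [5] proved that $d/\epsilon+1/\epsilon^2$ samples suffice for Lipschitz convex objectives, up to a logarithm. Their argument relies on the Bregman divergence of the objective, and problem (1.2) has no objective. Recent work of Yang and Yuan [18] on the limits of sample averages also concerns optimization, with linear costs. For saddle point problems, dimension-free bounds are known under strong convexity and concavity or with regularization [19], and for specially designed iterations [6]. They do not cover arbitrary solutions of (1.3). To our knowledge, the sample complexity of (1.3) for merely monotone maps has not been determined before.

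We work under the following condition.

**Assumption A.** There are $u_0\in\Re^d$ and $L,R>0$ such that, for every $\xi$, the map $f(\cdot,\xi)$ is monotone and $L$-Lipschitz on $\mathbb B_{2R}(u_0)$. Moreover, $f$ is measurable in $\xi$ and $\mathbb E\|f(u_0,\xi)-f(u_0)\|^2\le\sigma^2$ for some $\sigma>0$.

Under Assumption A, Theorem 4.2 shows that, at any fixed confidence level, every solution $u\in\mathbb B_R(u_0)$ of (1.3) satisfies

$$r(u)=O\left(\frac{\sigma+LR\sqrt{\log (2d)}}{\sqrt N}+\frac{LR\,d\log^5(3dN)}{N}\right). \tag{1.4}$$

The dependence on $d$ and $N$ is optimal up to the logarithms, and it cannot be obtained from uniform convergence on the ball.

The idea of the proof is as follows. On the set of $\epsilon$-solutions of (1.2), monotonicity forces the sampled maps to preserve convex combinations up to a root mean square error of order $\sqrt\epsilon$. If the maps were exactly affine, matrix concentration would finish the proof. However, nearly affine maps need not be uniformly close to affine maps with dimension-free constants [11], and we also need approximants of bounded operator norm. We show that such approximants exist when the error is measured by its Gaussian width.

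Section 2 collects the background. Section 3 proves the linearization theorem, and Section 4 derives (1.4). Lower bounds are given in Section 5 and applications in Section 6.

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. We write $\mathbb B$ for the closed unit ball, $\mathbb B_R(u):=u+R\mathbb B$ and $Z_\eta:=Z+\eta\mathbb B$. The Jacobian of a map $H$ is $H'$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries

### 2.1 Monotone maps

The following lemma is a Lipschitz version of the transportation formula for enlargements of monotone operators [4].

**Lemma 2.1.** *Let $h$ be monotone and $1$-Lipschitz on $2\mathbb B$. For every convex combination $\bar u=\sum_j\lambda_ju_j$ of points of $\mathbb B$,*

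$$\Big\|\sum_j\lambda_jh(u_j)-h(\bar u)\Big\|^2\le2\sum_{j,k}\lambda_j\lambda_k\langle h(u_j)-h(u_k),u_j-u_k\rangle .$$

*Proof.* Let $b:=\sum_j\lambda_jh(u_j)-h(\bar u)$ and $\varphi:=\sum_j\lambda_j\langle h(u_j),u_j-\bar u\rangle$. The double sum equals $2\varphi$. Since $\|b\|\le2$, the point $v:=\bar u+b/2$ lies in $2\mathbb B$. Hence

$$0\le\sum_j\lambda_j\langle h(u_j)-h(v),u_j-v\rangle=\varphi-\tfrac12\langle b+h(\bar u)-h(v),b\rangle\le\varphi-\tfrac14\|b\|^2.\qquad\square$$

### 2.2 Gaussian analysis

The *Gaussian width* of a bounded set $Y$ is $w(Y):=\mathbb E\sup_{y\in Y}\langle y,g\rangle$. We use symmetrization, the bounded differences inequality and elementary maximal inequalities as in [3]. We also need the following facts, in which $\gamma_1,\dots,\gamma_N$ are independent standard normal variables.

**(F1)** If $A_1,\dots,A_N$ are $d\times d$ matrices with $\|A_i\|\le1$, then $\mathbb E\|\sum_i\gamma_iA_i\|\le\sqrt{2N\log(2d)}$ [17, Chapter 4].

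**(F2)** If $Y$ is a finite subset of $(\Re^d)^N$ containing $0$, then

$$\mathbb E\max_{y\in Y}\Big\|\sum_i\gamma_iy_i\Big\|\le Cw(Y).$$

Indeed, diagonalization and Jensen's inequality give $\mathbb E\exp\big(\|\sum_i\gamma_iy_i\|^2/(4\|y\|^2)\big)\le\sqrt2$ for $y\ne0$. So the process on the left has subgaussian increments in the Euclidean metric. By the majorizing measure theorem [16, Chapter 2], the expected oscillation of any such process on $Y$ is at most $Cw(Y)$.

**(F3)** Let $D\subset\Re^\nu$ be a bounded open set, and let $\lambda_1(D)$ be the infimum of $\int\|\nabla\psi\|^2/\int\psi^2$ over nonzero $\psi\in C_c^\infty(D)$. A standard Brownian motion started at a uniformly distributed point of $D$ stays in $D$ during $[0,1]$ with probability at most $e^{-\lambda_1(D)/2}$. This is the $L^2$ bound for the killed heat semigroup [8], applied to the constant function.

## 3 Linearization of Nearly Affine Maps

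The first three lemmas share the following setting. Let $Z\subset\Re^k$ be compact and convex, let $\zeta:\Re^\nu\to Z$ be measurable, and put

$$\bar\zeta:=\mathbb E[\zeta(g)],\qquad T:=\mathbb E[\zeta(g)g^T].$$

The first lemma adapts the polynomial argument behind Pisier's logarithmic bound on the $K$-convexity constant; see [13].

**Lemma 3.1.** *Let $\eta>0$ and let $Q\ge1$ be an integer. With probability at least $1-2^{-Q}\operatorname{diam}Z/\eta$, we have*

$$Tg\in Q(Z_\eta-Z_\eta) \tag{3.1}$$

*and*

$$\bar\zeta+\frac{\sqrt a}{4Q}\,Tg\in Z_\eta+a(Z_\eta-Z_\eta),\qquad\forall a\in(0,1]. \tag{3.2}$$

*Proof.* Let $\zeta=\sum_{q\ge0}\zeta_q$ be the Hermite expansion by degree. Then $\zeta_0=\bar\zeta$, $\zeta_1(g)=Tg$, and $\mathbb E\|\zeta_q(g)\|\le\operatorname{diam}Z$ for $q\ge1$. By Markov's inequality, the event

$$\sum_{q>Q}2^{-q}\|\zeta_q(g)\|\le\eta$$

has at least the stated probability. Let $g'$ be an independent copy of $g$. Mehler's formula gives, almost surely and for all rational $s\in[-\frac12,\frac12]$,

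$$\sum_{q\ge0}s^q\zeta_q(g)=\mathbb E_{g'}\big[\zeta(sg+\sqrt{1-s^2}\,g')\big]\in Z.$$

On the above event, the polynomial $\pi(s):=\sum_{q\le Q}s^q\zeta_q(g)$ therefore maps $[-\frac12,\frac12]$ into $Z_\eta$.

Fix $\theta\in\Re^k$, and let $\omega$ be the maximum of $\langle\theta,\cdot\rangle$ on $Z_\eta-Z_\eta$. After subtracting a constant, $p:=\langle\theta,\pi\rangle$ is bounded in modulus by $\omega/2$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials of degree at most $Q$ states that

$$|p'(s)|\le Q(b^2-s^2)^{-1/2}\max_{[-b,b]}|p|,\qquad |s|<b.$$

Applying it to $p$ with $b=\frac12$, and then to $p'$ with $b=\frac38$, gives $|p'(0)|\le Q\omega$ and $|p''|\le6Q^2\omega$ on $[-\frac14,\frac14]$. Since $\theta$ is arbitrary, we obtain (3.1) and

$$\bar\zeta+sTg-\pi(s)\in3Q^2s^2(Z_\eta-Z_\eta),\qquad|s|\le\tfrac14.$$

Taking $s=\sqrt a/(4Q)$ proves (3.2). □

Solution sets of complementarity problems are generally not symmetric, so we must pass from the difference body to a translate of the set itself. The next lemma does this at an exponential cost in probability.

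**Lemma 3.2.** *For every integer $Q\ge1$ and every $a\in(0,1]$, there is $p_a\in Z_1$ such that*

$$\operatorname{Prob}\{\sqrt a\,Tg\in12Q(Z_1-p_a)\}\ge(1-2^{-Q}\operatorname{diam}Z)\,e^{-ak}.$$

*Proof.* Put $s:=\sqrt a/(4Q)$. If (3.2) holds with $\eta=1$, then $\bar\zeta+sTg=(1+a)z'-az''$ for some $z',z''\in Z_1$.

Let $p$ be uniformly distributed on $Z_1$ and independent of $g$. The set $(az''+Z_1)/(1+a)$ lies in $Z_1$ and has relative volume $(1+a)^{-k}\ge e^{-ak}$. When $p$ belongs to this set, we have $-az''\in Z_1-(1+a)p$. It follows that

$$sTg\in(2+a)(Z_1-p')\subset3(Z_1-p'),\qquad p':=\frac{\bar\zeta+(1+a)p}{2+a}\in Z_1 .$$

By Fubini's theorem, some fixed $p$ achieves the required probability. □

We now combine these estimates over all dyadic values of $a$.

**Lemma 3.3.** *Suppose that $\nu\le k$ and $\Lambda\ge\log(3+\operatorname{diam}Z)$. If $G:\Re^k\to\Re^\nu$ is continuously differentiable and $\|G\|\le1$ on $Z_2$, then*

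$$\inf_{z\in\Re^k}\operatorname{tr}(G'(z)T)\le C\sqrt k\,\Lambda^{5/2}.$$

*Proof.* **Step 1.** Write a standard Brownian motion in $\Re^\nu$ in its Lévy–Ciesielski form

$$B_t=tg_*+\sum_{j\ge0}\sum_{i=1}^{2^j}2^{-j/2}\chi_{ji}(t)g_{ji},\qquad0\le t\le1.$$

Here $g_*$ and the $g_{ji}$ are independent standard Gaussian vectors. The tent functions satisfy $0\le\chi_{ji}\le1$, and for each $j$ and $t$ at most one $\chi_{ji}(t)$ is nonzero.

Bessel's inequality gives $\|T\|_{\mathcal F}\le\operatorname{diam}Z$. A fourth moment bound then yields

$$\mathbb E\max_i\|Tg_{ji}\|\le C2^{j/4}\operatorname{diam}Z.$$

Hence there is an integer $1\le J\le C\Lambda$ such that, with probability at least $\frac12$, the levels $j\ge J$ contribute at most $1$ to $\|TB_t\|$ for all $t$.

Choose $Q\le C\Lambda$ with $2^{-Q}\operatorname{diam}Z\le2^{-J-1}$. Apply Lemma 3.2 to $g_*$ with $a=1$, and to each $g_{ji}$ with $j<J$ with $a=2^{-j}$. There are $2^J$ such vectors, and their parameters $a$ sum to $J+1$. By independence, all the resulting events hold with probability at least

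$$(1-2^{-J-1})^{2^J}e^{-(J+1)k}\ge\tfrac12e^{-(J+1)k}.$$

Each set $Z_1-p_a$ is convex and contains $0$, so multiplication by $t$ or by $\chi_{ji}(t)$ preserves membership in it. Put $K:=12Q(J+1)$, and let $p\in Z_1$ be the average of the $J+1$ centers used. Summing over the levels gives

$$\operatorname{Prob}\{TB_t\in K(Z_2-p)\text{ for all }t\in[0,1]\}\ge\tfrac14e^{-(J+1)k}. \tag{3.3}$$

**Step 2.** Let $U$ be the intersection of $\{h:Th\in K(Z_2-p)\}$ with a large ball centered at $0$. This is a convex body with $0$ in its interior. If the ball is large enough, (3.3) shows that $B_t$ stays in $U$ with probability at least $\frac18e^{-(J+1)k}$.

Put $D:=\operatorname{int}(2U)$. A uniformly distributed point $h\in D$ belongs to $\operatorname{int}U$ with probability $2^{-\nu}$, and in that case $h+U\subset D$. Thus (F3) gives

$$e^{-\lambda_1(D)/2}\ge2^{-\nu-3}e^{-(J+1)k},\qquad\text{so that}\qquad\lambda_1(D)\le Ck\Lambda .$$

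**Step 3.** We finish with the classical vector field bound for $\lambda_1$; see [12]. The field $V(h):=G(p+Th/(2K))$ satisfies $\|V\|\le1$ on $D$. Its divergence is at least $\kappa:=\inf_z\operatorname{tr}(G'(z)T)/(2K)$. For $\psi\in C_c^\infty(D)$,

$$\kappa\int\psi^2\le\int\psi^2\operatorname{div}V=-2\int\psi\langle V,\nabla\psi\rangle\le2\|\psi\|_{L^2}\|\nabla\psi\|_{L^2}.$$

Therefore $\kappa\le2\sqrt{\lambda_1(D)}$. Since $K\le C\Lambda^2$, the claim follows. □

**Theorem 3.4.** *Let $S\subset\Re^d$ be finite and nonempty, and let $H:\Re^d\to\Re^M$ be continuously differentiable and $1$-Lipschitz. Suppose that, for some $\delta>0$,*

$$\Big\|\sum_j\lambda_jH(u_j)-H\Big(\sum_j\lambda_ju_j\Big)\Big\|\le\delta \tag{3.4}$$

*for every convex combination of points $u_j\in S$. Then there is a matrix $A\in\mathcal A:=\operatorname{cl}\operatorname{co}\{H'(u):u\in\Re^d\}$ such that*

$$w(\{H(u)-Au:u\in S\})\le C\delta\sqrt d\,\Lambda^{5/2},\qquad\Lambda:=\log(3+M+\operatorname{diam}S/\delta).$$

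*Proof.* Rescaling the domain and the range by the same factor leaves $\mathcal A$ unchanged, so we may assume $\delta=1$. Define

$$Z:=\operatorname{co}\{(u,H(u)):u\in S\},\qquad G_0(u,v):=v-H(u).$$

The map $G_0$ is $\sqrt2$-Lipschitz, and (3.4) says that $\|G_0\|\le1$ on $Z$.

For a measurable map $\zeta=(\zeta^1,\zeta^2):\Re^M\to Z$, put $T_j:=\mathbb E[\zeta^j(g)g^T]$ for $j=1,2$. The width in the statement equals $\sup_\zeta\operatorname{tr}(T_2-AT_1)$. The pairs $(T_1,T_2)$ form a bounded convex set, and $\mathcal A$ is compact and convex. By the minimax theorem, it suffices to prove that every $\zeta$ satisfies

$$\inf_u\operatorname{tr}(T_2-H'(u)T_1)\le C\sqrt d\,\Lambda^{5/2}. \tag{3.5}$$

Let $\nu:=\min\{d,M\}$. Choose $O\in\Re^{M\times\nu}$ with orthonormal columns whose span contains the row space of $T_1$, and put $P:=I-OO^T$. Since $T_1P=0$,

$$\operatorname{tr}(T_2-H'(u)T_1)=\operatorname{tr}\big(O^T(T_2-H'(u)T_1)O\big)+\operatorname{tr}(T_2P). \tag{3.6}$$

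**(1) The first term of (3.6).** Consider the set $\tilde Z:=\{(u,O^Tv):(u,v)\in Z\}\subset\Re^{d+\nu}$ and the map

$$h\in\Re^\nu\ \mapsto\ \mathbb E\big[\big(\zeta^1(Oh+Pg),\,O^T\zeta^2(Oh+Pg)\big)\big]\in\tilde Z.$$

Its matrix $T$ has the two row blocks $T_1O$ and $O^TT_2O$. The map $G(u,v'):=\frac14(v'-O^TH(u))$ has norm at most $(1+2\sqrt2)/4<1$ on $\tilde Z_2$. Moreover, $4\operatorname{tr}(G'T)$ is the first term of (3.6). By Lemma 3.3, the infimum of this term is at most $C\sqrt d\,\Lambda^{5/2}$.

**(2) A width estimate.** Put $\eta:=1/M$ and $Y:=G_0(Z_\eta)$. We claim that

$$w(Y)\le C\sqrt d\,\Lambda^{3/2}. \tag{3.7}$$

Consider the set of midpoint errors

$$Y_0:=\Big\{\tfrac12\big(H(u)+H(u')\big)-H\big(\tfrac{u+u'}2\big):u,u'\in\operatorname{co}S\Big\}.$$

Lifting $u$ and $u'$ to $Z$ shows that $Y_0\subset2\mathbb B$. The set $Y_0$ is a Lipschitz image of $\operatorname{co}S\times\operatorname{co}S$, so it has an $\eta$-net with at most $e^{Cd\Lambda}$ points. Consequently,

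$$w(Y_0)\le C\sqrt{d\Lambda}+\eta\sqrt M\le C\sqrt{d\Lambda}.$$

By independent sampling, every point of $Z$ lies within $2^{-J/2}\operatorname{diam}Z$ of an average of $2^J$ points $(u_j,H(u_j))$ with $u_j\in S$. Choose $1\le J\le C\Lambda$ so that this distance is at most $\eta$. Merging the $u_j$ in pairs over $J$ rounds writes the value of $G_0$ at this average as a sum of $J$ elements of $\operatorname{co}Y_0$. Thus $Y\subset J\operatorname{co}Y_0+3\eta\mathbb B$, which proves (3.7).

**(3) The second term of (3.6).** Apply Lemma 3.1 to the $Z$-valued map $g\mapsto\mathbb E_{g'}[\zeta(Pg+OO^Tg')]$. Its matrix has the row blocks $T_1P=0$ and $T_2P$. Outside an event of probability $\beta\le2^{-Q}M\operatorname{diam}Z$, we obtain

$$(0,T_2Pg)=Q(z'-z'')\quad\text{with }z',z''\in Z_\eta.$$

The points $z'$ and $z''$ have the same first component. Hence

$$T_2Pg=Q\big(G_0(z')-G_0(z'')\big)\in Q(Y-Y).$$

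On the exceptional event, we use $\|T_2\|\le\operatorname{diam}Z$, $\mathbb E\|g\|^4\le3M^2$ and the Cauchy–Schwarz inequality. This gives

$$\operatorname{tr}(T_2P)=\mathbb E\langle T_2Pg,g\rangle\le2Q\,w(Y)+\sqrt{3\beta}\,M\operatorname{diam}Z.$$

Some $Q\le C\Lambda$ makes the last term at most $1$. Together with (3.6), (3.7) and part (1), this proves (3.5). □

## 4 Convergence Rate

We write $e_N:=f_N-f$ for the sampling error. By the definition of the residuals, $|r(u)-r_N(u)|\le\|e_N(u)\|$ on $X$. The proof of the main theorem localizes the error in the manner of [2], with the residual as the localization parameter.

**Lemma 4.1.** *Suppose that Assumption A holds with $L=R=1$ and $u_0=0$. For $t>0$, let*

$$S_t:=\{u\in X\cap\mathbb B:r(u)\le t\},\qquad W_t:=\sup_{u\in S_t}\|e_N(u)-e_N(0)\|,$$

*with $W_t:=0$ if $S_t$ is empty. Then*

$$\mathbb E[W_t]\le\frac t8+C\left(\sqrt{\frac{\log(2d)}N}+\frac{d\Lambda^5}N\right),\qquad\Lambda:=\log(3dN).$$

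*Proof.* By continuity and monotone convergence, it suffices to bound the maximum over an arbitrary finite nonempty set $S\subset S_t$. Write $h_i:=f(\cdot,\xi^i)$ and

$$\varphi_i(u,u'):=\langle h_i(u)-h_i(u'),u-u'\rangle,\qquad\hat\varphi:=\max_{u,u'\in S}\frac1N\sum_i\varphi_i(u,u').$$

**Step 1.** On $S\times S$ we have $0\le\varphi_i\le4$, and $\varphi_i$ is $4$-Lipschitz in each argument. Since $\mathcal N_X$ is monotone and $r(u),r(u')\le t$, we also have $\mathbb E[\varphi_i(u,u')]\le4t$. The inequality $e^s\le1+2s$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\tfrac14\sum_i\varphi_i(u,u')\Big)\le e^{2Nt}.$$

The set $S$ contains a $1/N$-net with at most $(3N)^d$ points. The exponential maximal inequality over pairs of net points yields

$$\mathbb E[\hat\varphi]\le8t+Cd\Lambda/N. \tag{4.1}$$

**Step 2.** Fix the sample. Compose each $h_i$ with the projection onto $2\mathbb B$ and mollify. This produces smooth $1$-Lipschitz maps $\tilde h_i$ on $\Re^d$ that are within $1/N$ of $h_i$ on $2\mathbb B$.

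The map $H:=N^{-1/2}(\tilde h_1,\dots,\tilde h_N)$ is $1$-Lipschitz. Averaging Lemma 2.1 over $i$ shows that $H$ satisfies (3.4) with

$$\delta:=\sqrt{2\hat\varphi}+2/N.$$

Apply Theorem 3.4 with $M=Nd$. Since $\operatorname{diam}S/\delta\le N$, its logarithmic factor is at most $C\Lambda$. The resulting matrix $A$ lies in the closed convex hull of the Jacobians of $H$. Its row blocks are therefore $N^{-1/2}A_i$ with $\|A_i\|\le1$.

Fix $u_1\in S$ and define

$$G_i(u):=\tilde h_i(u)-\tilde h_i(u_1)-A_i(u-u_1).$$

Gaussian width is invariant under translation. Hence (F2) and Theorem 3.4 give

$$\mathbb E_\gamma\max_{u\in S}\Big\|\sum_i\gamma_iG_i(u)\Big\|\le C\delta\sqrt{Nd}\,\Lambda^{5/2}.$$

The difference $h_i(u)-h_i(0)$ is the sum of $G_i(u)$, $A_i(u-u_1)$, $h_i(u_1)-h_i(0)$ and a term of norm at most $2/N$. Using (F1) and $\|h_i(u_1)-h_i(0)\|\le1$, we obtain

$$\mathbb E_\gamma\max_{u\in S}\Big\|\sum_i\gamma_i\big(h_i(u)-h_i(0)\big)\Big\|\le C\sqrt N\left(\sqrt{\log(2d)}+\delta\sqrt d\,\Lambda^{5/2}\right). \tag{4.2}$$

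**Step 3.** Put $b:=d\Lambda^5/N$. By (4.1), $\mathbb E[\delta]\le C\sqrt{t+b}$. Gaussian symmetrization and (4.2) now give

$$\mathbb E\max_{u\in S}\|e_N(u)-e_N(0)\|\le C\sqrt{\log(2d)/N}+C\sqrt{b(t+b)}.$$

The last term is at most $t/8+Cb$, which completes the proof. □

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $X\subset\Re^d$ be nonempty, closed and convex, and let Assumption A hold. For $\alpha\in(0,1)$, put*

$$\varepsilon_N(\alpha):=C_0\left(\sqrt{\frac{\log(2d/\alpha)}N}+\frac{d\log^5(3dN)}N\right).$$

*With probability at least $1-\alpha$, every $u\in X\cap\mathbb B_R(u_0)$ satisfies*

$$\|e_N(u)\|\le r_N(u)+2\|e_N(u_0)\|+LR\,\varepsilon_N(\alpha), \tag{4.3}$$

*and consequently*

$$r(u)\le2r_N(u)+2\|e_N(u_0)\|+LR\,\varepsilon_N(\alpha). \tag{4.4}$$

*Proof.* By translation and scaling, we may assume $u_0=0$ and $L=R=1$. Put $t_j:=2^j\varepsilon_N(\alpha)$ for $j\ge0$. If $C_0$ is large enough, Lemma 4.1 gives $\mathbb E[W_{t_j}]\le3t_j/16$ for every $j$.

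Replacing one sample changes $W_{t_j}$ by at most $2/N$. By the bounded differences inequality, again for large $C_0$,

$$\operatorname{Prob}\{W_{t_j}>t_j/4\}\le\exp(-Nt_j^2/512)\le(\alpha/2)^{4^j}.$$

These probabilities sum to at most $\alpha$. Suppose that none of the corresponding events occurs. Given $u\in X\cap\mathbb B$, take the smallest $j$ with $r(u)\le t_j$. Then

$$\|e_N(u)-e_N(0)\|\le\frac{t_j}4\le\frac{t_0}4+\frac{r(u)}2\le\frac{t_0}4+\frac{r_N(u)+\|e_N(u)\|}2 .$$

Rearranging gives (4.3), and (4.4) follows from $r\le r_N+\|e_N\|$. □

Chebyshev's inequality gives $\|e_N(u_0)\|\le\sigma/\sqrt{\alpha N}$ with probability at least $1-\alpha$. This proves (1.4) and the following bound on the sample size.

**Corollary 4.3.** *Suppose that Assumption A holds with $LR\le1$ and $\sigma\le1$, and let $\epsilon\in(0,1)$. If*

$$N\ge C\left(\frac d\epsilon\log^5\frac{3d}\epsilon+\frac{\log(2d)}{\epsilon^2}\right),$$

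*then, with probability at least $0.9$, every $u\in X\cap\mathbb B_R(u_0)$ with $r_N(u)\le\epsilon/4$ satisfies $r(u)\le\epsilon$.*

## 5 Lower Bounds

The following examples adapt the random packing construction of Feldman [9] to complementarity problems. We write $\mathcal K^d$ for the $d$-dimensional second-order cone.

**Theorem 5.1.** *There are absolute constants $c>0$ and $d_0$ such that the following statements hold whenever $N\ge d\ge d_0$.*

(i) *There is an SSOCCP with $X=\mathcal K^d$, satisfying Assumption A with $L=R=\sigma=1$, for which, with probability at least $1/6$, some solution $u\in\mathbb B_1(u_0)$ of (1.3) has*
$$r(u)\ge c\big(d/N+1/\sqrt N\big).$$

(ii) *There is an SSOCCP as in* (i) *for which, with probability at least $1/2$,*
$$\sup_{u\in X\cap\mathbb B_1(u_0)}\|e_N(u)\|\ge c\sqrt{d/N}.$$

(iii) *There is an SSOCCP with $X=\mathcal K^1\times\Re^{d-1}$ whose maps $f(\cdot,\xi)$ are monotone on $X$, $4$-Lipschitz on $2\mathbb B$ and deterministic at $0$, and for which, with probability at least $1/2$, some solution $u\in\mathbb B$ of (1.3) has*
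$$r(u)\ge c\sqrt{d/N}.$$

*Proof.* For large $d$, both $\Re^d$ and $\Re^{d-1}$ contain $q\ge e^{c_1d}$ unit vectors $a_1,\dots,a_q$ with pairwise inner products at most $\frac12$. Here $c_1\in(0,1)$ is absolute. Let $\xi\in\{0,1\}^q$ have independent coordinates with mean $p$, and define

$$C_\xi:=\{v:\langle a_j,v\rangle\le\tfrac12\text{ whenever }\xi_j=1\},\qquad h(v,\xi):=\tfrac12\operatorname{dist}^2(v,C_\xi).$$

The function $h(\cdot,\xi)$ is convex with a $1$-Lipschitz gradient, and it vanishes near $0$. The projection of $a_j$ onto $C_\xi$ is $a_j$ if $\xi_j=0$ and $a_j/2$ if $\xi_j=1$. Therefore

$$h(a_j,\xi)=\xi_j/8,\qquad\nabla h(a_j,\xi)=\xi_ja_j/2. \tag{5.1}$$

Let $\bar\xi_j$ denote the sample mean of the $j$th coordinate.

(i) Let $e:=(1,0,\dots,0)$ and $u_0:=2e$, so that $\mathbb B_1(u_0)\subset\operatorname{int}\mathcal K^d$. Take $f(u,\xi):=\nabla h(u-u_0,\xi)$ and $p:=c_1d/(2N)$. Each event $\bar\xi_j=0$ has probability $(1-p)^N\ge e^{-c_1d}$. By independence, at least one of them occurs with probability greater than $\frac12$. For such a $j$, the point $u_0+a_j$ solves (1.3), while (5.1) gives $r(u_0+a_j)=p/2$.

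Alternatively, take $f(u,\xi):=u-u_0-\xi e$ with $\xi$ a uniform random sign. The point $u_0+\bar\xi e$ solves (1.3) and has residual $|\bar\xi|$. By the Paley–Zygmund inequality, this is at least $1/(2\sqrt N)$ with probability at least $3/16$. Choosing whichever example gives the larger bound proves (i).

(ii) Use the first example with $p=\frac12$. The standard lower bound for binomial tails gives $\operatorname{Prob}\{\bar\xi_j\le\frac12-s\}\ge ce^{-CNs^2}$ for $0\le s\le\frac18$. Take $s:=c_2\sqrt{d/N}$ with a small absolute constant $c_2$. For $d\ge d_0$, with probability at least $\frac12$, some $j$ satisfies $\bar\xi_j\le\frac12-s$. Then $\|e_N(u_0+a_j)\|\ge s/2$.

(iii) Take the $a_j$ in $\Re^{d-1}$, with $p$ and $s$ as in (ii). Put $b:=(\frac12-s)/8$ and

$$f(x,z,\xi):=\big(b-h(z,\xi),\ x\nabla h(z,\xi)\big).$$

This is the Karush–Kuhn–Tucker map of the convex constraint $h(z,\xi)\le b$, so it is monotone for $x\ge0$. The bound $\|\nabla h\|\le2$ on $2\mathbb B$ gives the stated Lipschitz constant, and $f(0,\xi)=(b,0)$. If $\bar\xi_j\le\frac12-s$, then $(0,a_j)$ solves (1.3). However, $f(0,a_j)=(-s/8,0)$, so $r(0,a_j)=s/8$. □

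By part (i), both terms in Corollary 4.3 are needed, up to logarithms. By part (ii), uniform convergence on the ball is strictly slower under the same assumption. By part (iii), monotonicity on the feasible cone alone does not suffice for (1.4).

## 6 Applications

### 6.1 Merit function methods

Let $\Phi(x,y):=x-[x-y]_+$, where $[\,\cdot\,]_+$ is the projection onto $\mathcal K$. The smoothing $\Phi^\mu$ used in [15] replaces $\max\{\lambda,0\}$ by $(\lambda+\sqrt{\lambda^2+4\mu^2})/2$ for each spectral value $\lambda$ of $x-y$. It satisfies $\|\Phi^\mu-\Phi\|\le\mu\sqrt m$. The true and sampled merit functions of [15] are

$$\Theta:=\|\mathbb E[F]\|^2+\|\Phi\|^2,\qquad\Theta_N^\mu:=\Big\|\frac1N\sum_iF(\cdot,\xi^i)\Big\|^2+\|\Phi^\mu\|^2.$$

**Corollary 6.1.** *Let $F(x,y,z,\xi)=f(x,z,\xi)-(y,0)$, and let Assumption A hold with $u_0=0$. With probability at least $1-2\alpha$, for all $\mu\ge0$ and all $(x,y,z)$ of norm at most $R/2$,*

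$$\sqrt{\Theta(x,y,z)}\le3(1+L)\left(\sqrt{\Theta_N^\mu(x,y,z)}+\mu\sqrt m\right)+\frac{2\sigma}{\sqrt{\alpha N}}+LR\,\varepsilon_N(\alpha).$$

*Proof.* Let $\tau$ be the quantity in the large parentheses, so that $\sqrt{\Theta_N^0}\le\tau$. Put $x^+:=[x-y]_+$, $y^+:=[y-x]_+$, $u:=(x,z)$ and $u^+:=(x^+,z)$. Moreau's decomposition gives

$$x-x^+=y-y^+=\Phi(x,y),\qquad-(y^+,0)\in\mathcal N_X(u^+).$$

Both $u$ and $u^+$ lie in $R\mathbb B$. Hence

$$r_N(u^+)\le(2+L)\tau,\qquad\|e_N(u)-e_N(u^+)\|\le2L\tau.$$

Since $\sqrt\Theta\le\tau+\|e_N(u)\|$, the claim follows from (4.3) at $u^+$ and Chebyshev's inequality. □

The corollary applies to every computed point in the ball, whether or not it is optimal or stationary for the sampled merit function.

Its assumptions cover the Karush–Kuhn–Tucker systems of the programs

$$\min_z\ \mathbb E[\psi(z,\xi)]\quad\text{s.t.}\quad\mathbb E[A(\xi)z-b(\xi)]\in\mathcal K,$$

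provided that $\psi(\cdot,\xi)$ is convex with a uniformly Lipschitz gradient, $A(\xi)$ is bounded, and $b(\xi)$ and $\nabla\psi(0,\xi)$ are square integrable. Here

$$f(x,z,\xi)=\big(A(\xi)z-b(\xi),\ \nabla\psi(z,\xi)-A(\xi)^Tx\big).$$

The second-order-cone power flow program in [15, Section 6] has this form when the random fluctuations in its objective are bounded.

### 6.2 Error bounds

The error bounds derived in [15, Section 5] were not used in the convergence analysis of that paper. Combined with Theorem 4.2, an error bound at an isolated solution gives a dimension-free rate once $N$ passes an explicit threshold.

**Corollary 6.2.** *Let $u^*$ solve (1.2), and let Assumption A hold with $u_0=u^*$. Suppose that $\|u-u^*\|\le\kappa r(u)$ on $X\cap\mathbb B_R(u^*)$ for some $\kappa>0$, and that*

$$\kappa L\,\varepsilon_N(\alpha)\le\tfrac12,\qquad\rho:=\frac{9\kappa\sigma}{\sqrt{\alpha N}}\le R.$$

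*Then, with probability at least $1-2\alpha$, problem (1.3) has a solution in $\mathbb B_R(u^*)$, and all its solutions in that ball lie within $\rho$ of $u^*$.*

*Proof.* Apply Theorem 4.2 with radius $\rho$, and restrict to the event where also $\|e_N(u^*)\|\le\sigma/\sqrt{\alpha N}$.

The variational inequality for $f_N$ on the compact convex set $X\cap\mathbb B_\rho(u^*)$ has a solution. Any such solution $u$ satisfies

$$f_N(u)+v+\lambda(u-u^*)=0$$

for some $v\in\mathcal N_X(u)$ and $\lambda\ge0$. Taking the inner product with $u-u^*$ and using monotonicity gives $\lambda\|u-u^*\|\le\|e_N(u^*)\|$. Thus $r_N(u)\le\|e_N(u^*)\|$, and (4.4) yields

$$\|u-u^*\|\le4\kappa\|e_N(u^*)\|+\rho/2<\rho.$$

So $u$ is interior to the ball and solves (1.3).

Suppose that (1.3) had another solution in $\mathbb B_R(u^*)\setminus\mathbb B_\rho(u^*)$. The monotone variational inequality for $f_N$ on $X\cap\mathbb B_R(u^*)$ has a convex solution set, which would then contain a point at distance exactly $\rho$ from $u^*$. That point would also solve the problem on $X\cap\mathbb B_\rho(u^*)$, contradicting the strict inequality above. □

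Up to logarithms, the first condition asks for $N$ of order $\kappa Ld+(\kappa L)^2$. Uniform convergence would lead to $(\kappa L)^2d$.

### 6.3 Two-stage problems

Two-stage SSOCCPs were proposed as a further topic in [15]. Sample averages for two-stage generalized equations are analyzed in [7]. Consider

$$0\in\mathbb E[f^1(u,v(\xi),\xi)]+\mathcal N_X(u),\qquad0\in f^2(u,v(\xi),\xi)+\mathcal N_{\mathcal K'}(v(\xi))\quad\forall\xi, \tag{6.1}$$

where $\mathcal K'$ is a product of second-order cones.

**Corollary 6.3.** *Suppose that $(f^1,f^2)$ is measurable in $\xi$ and is monotone and $L_0$-Lipschitz in $(u,v)$ on the whole space. Suppose also that $f^2$ is strongly monotone in $v$ with modulus $\beta>0$. Let $v(u,\xi)$ be the second-stage solution, and assume that $f(u,\xi):=f^1(u,v(u,\xi),\xi)$ is square integrable at $u_0$. Then Theorem 4.2 applies to (6.1) for every $R>0$, with $L=L_0(1+L_0/\beta)$ and with $d$ equal to the first-stage dimension.*

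*Proof.* Strong monotonicity makes $v(u,\xi)$ unique and $(L_0/\beta)$-Lipschitz in $u$. It is measurable in $\xi$ as a limit of projection iterations. This gives the stated value of $L$.

Let $\Delta$ denote differences between two first-stage points and their second-stage solutions. Joint monotonicity and the monotonicity of $\mathcal N_{\mathcal K'}$ give

$$\langle\Delta f^1,\Delta u\rangle\ge-\langle\Delta f^2,\Delta v\rangle\ge0.$$

Hence Assumption A holds. □

The reduced map in this corollary is generally nondifferentiable, even when the data are affine. This is one reason for proving Theorem 4.2 under Lipschitz continuity alone.

## 7 Conclusions

For stochastic complementarity problems whose realizations are monotone and Lipschitz on a ball, we have determined the worst-case sample complexity of the Monte Carlo method up to logarithmic factors. In normalized units it is $d/\epsilon+1/\epsilon^2$, the same order as for convex sample average minimization. The proof replaces the missing objective function with a linearization of the sampled maps on the set of approximate solutions.

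Two questions remain. We do not know the correct logarithmic factors, and the exponent $5$ is unlikely to be optimal. Also, the $d/N$ lower bound concerns the worst solution of the sampled problem. It does not exclude better behavior for a particular selection, such as the solution of least norm.
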